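\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Matching for teams to second-order accuracy\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matching for teams is a multi-population equilibrium problem which contains the Wasserstein barycenter problem. On grids of mesh $h$ with $N$ points it becomes a linear program with order $N^2$ unknowns. For bounded densities and smooth costs satisfying a Spence--Mirrlees condition, we solve this program to within $O(h^2)$, the order of the discretization error. For any fixed number of populations, the expected number of operations is $N(\log N)^{O(1)}$ in dimension $d\ge3$ and $N^{5/4}(\log N)^{O(1)}$ in the plane. The computed plans clear all markets exactly. No regularity of the solution, convexity of the supports or lower bound on the densities is assumed. For $d\ge3$, an $\varepsilon$-equilibrium of the continuous problem therefore costs $\varepsilon^{-d/2}$ operations up to logarithms, and this exponent is optimal.
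\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on compact sets $X$ and $Z$, and let $c$ be a continuous cost. By Kantorovich duality \cite{Vil03}, the least cost of transporting $\mu$ onto $\nu$ is
\begin{equation}\label{MK}
W_c(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma
=\max_{\varphi\in C(Z)}\Big\{\int\varphi^c\,d\mu+\int\varphi\,d\nu\Big\},
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings and $\varphi^c(x):=\min_z\{c(x,z)-\varphi(z)\}$.

In the matching for teams model of Carlier and Ekeland \cite{CE10}, a good of quality $z\in Z$ is produced by a team with one member from each of $I$ populations. Population $i$ has type distribution $\mu_i$ and cost $c_i$. Equilibrium distributions of qualities and equilibrium transfers are the solutions of
\begin{equation}\label{teams}
\min_\nu J(\nu):=\sum_{i=1}^IW_{c_i}(\mu_i,\nu),
\qquad
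\max_{\sum_i\varphi_i=0}\DD(\varphi):=\sum_{i=1}^I\int\varphi_i^{c_i}\,d\mu_i .
\end{equation}
We call transfers \emph{balanced} if $\sum_i\varphi_i=0$. For such transfers $\DD(\varphi)\le J(\nu)$, so the inequality $J(\nu)-\DD(\varphi)\le\varepsilon$ implies that both $\nu$ and $\varphi$ are $\varepsilon$-optimal. When each $c_i$ is a multiple of $|x-z|^2$, the minimizers of $J$ are the Wasserstein barycenters of Agueh and Carlier \cite{AC11}.

\smallskip

Carlier, Oberman and Oudet \cite{COO15} proposed two numerical methods for \eqref{teams}. The first is a linear program with $IN^2$ unknowns, where $N\approx h^{-d}$ is the number of points per measure. They bound its discretization error by $O(h)$ and observe that its size restricts it to coarse grids. The second, for quadratic costs only, maximizes the nonsmooth function $\DD$ using supergradients computed by a tree search. It reaches much finer grids, but comes with no bound on the number of iterations. This leaves open whether equilibria with general costs can be computed in time comparable to the size of the grid.

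The later bounds that we know of are far from this. Following the entropic methods initiated in \cite{CD14}, Dvinskikh and Tiapkin \cite{DT21} solve the linear program to accuracy $\varepsilon$ in $\widetilde O(IN^2/\varepsilon)$ operations. For $\varepsilon=h^2$ this is $N^{2+2/d}$. Neufeld and Xiang \cite{NX23} treat general teams by cutting planes and a global minimization oracle. Discrete barycenters can be computed exactly in polynomial time in fixed dimension \cite{AB21}, and for the distance cost a fixed relative accuracy can be reached in nearly linear time \cite{ARY25}. For two marginals and the quadratic cost, minimum-cost flow algorithms give exact solutions on grids in time $N^{1+1/d+o(1)}$ \cite{JP26}. For $I\ge3$, however, the linear program is not a flow problem \cite{LHC20}. Multiscale solvers \cite{Sch16,GM17,Kec26} and Sobolev gradient ascent \cite{JL20} are very fast in practice for two marginals, but we know of no nearly linear bound for them.

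\smallskip

We show that a multilevel stochastic version of the dual method of \cite{COO15} has nearly optimal complexity in dimension at least three, for general costs and any fixed $I$. When types and qualities both have dimension $d$, the results are the following.

\begin{itemize}
\item Exactly feasible plans and balanced transfers with duality gap $O(h^2)$ are computed in $O(N\log^8N)$ operations if $d\ge3$, and in $O(N^{5/4}\log^8N)$ operations if $d=2$ (Theorem~\ref{main}). Both the gap and the time are bounded in expectation.
\item If atoms are placed at the centroids of the cells, the same output has gap $O(h^2)$ in the continuous problem. For $d\ge3$, accuracy $\varepsilon$ thus costs $\widetilde O(\varepsilon^{-d/2})$ operations (Theorem~\ref{cont}).
\item Every algorithm needs order $\varepsilon^{-d/2}$ evaluations of the costs (Proposition~\ref{lower}).
\end{itemize}

Two facts are behind the upper bounds. First, market clearing can be replaced by an exact penalty in which an imbalance at scale $\ell$ has weight $\ell^2$ (Section~\ref{sec:teams}). Second, \emph{whatever the transfers}, few agents are nearly indifferent between distant qualities (Section~\ref{sec:loc}). This makes a stochastic supergradient cheap. It also allows variance reduction, although the dual function is not smooth (Section~\ref{sec:dual}).

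Several ingredients are borrowed. Stochastic ascent on the barycenter dual appears in \cite{SCSJ17}. The multilevel system of hat functions is that of \cite{BPX90}. Sherman \cite{She17} spreads mass to coarser lattices to precondition transshipment problems, with weights $\ell$ in place of $\ell^2$. The use of semiconcavity to double an exponent is familiar from statistical optimal transport \cite{CRL20}, and pruning a tree by bounds on the potentials is used in \cite{GM17}. Variance reduction is due to Johnson and Zhang \cite{JZ13}, see \cite{XZ14} for nonuniform sampling, and our treatment of the noise follows \cite{NJLS09}.

\section{Matching for teams and discretization}\label{sec:teams}

This section states the main result, describes the transfers used by the algorithm, and shows how to clear the markets exactly.

\subsection{Approximate equilibria}

Let $X=[0,1]^m$, $Z=[0,1]^d$ and $\Lambda\ge1$. We assume for every $i$ that:
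\begin{itemize}
\item[(A1)] $c_i\in C^2(X\times Z)$, and $|c_i|$, $|Dc_i|$, $\|D^2c_i\|$ are at most $\Lambda$;
\item[(A2)] $|\nabla_xc_i(x,z)-\nabla_xc_i(x,z')|\ge|z-z'|/\Lambda$ for all $x\in X$ and $z,z'\in Z$.
\end{itemize}
Condition (A2) is a quantitative Spence--Mirrlees (twist) condition, and it forces $m\ge d$. The assumptions hold for quadratic costs, for smooth uniformly convex functions of $x-z$, and, after translating the types, for the economic example in \cite[Section 3.3]{COO15}.

Fix $h=2^{-n}$ with $n\ge1$. For $0\le k\le n$ set
\[
\ell_k:=2^{-k},\qquad Z_k:=Z\cap\ell_k\mathbb Z^d,\qquad L:=n+1.
\]
Qualities are restricted to $Z_n$, which has $N\approx h^{-d}$ points. We divide $X$ into cubes of side $h$, called \emph{cells}. Population $i$ is given by a probability measure $\mu_i^h$ with finite support $X_i\subset X$, and we assume:
\begin{itemize}
\item[(A3)] the points of $X_i$ lie in distinct cells, and $\mu_i^h(x)\le\Lambda h^m$.
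\end{itemize}

Let $\Gamma$ be the set of tuples $\gamma=(\gamma_i)$, where $\gamma_i$ is a nonnegative measure on $X_i\times Z_n$ with first marginal $\mu_i^h$. We call $\gamma\in\Gamma$ \emph{feasible} if all the $\gamma_i$ have the same second marginal. Until Section~\ref{sec:cont}, $c$-transforms are minima over $Z_n$. Set
\[
K(\gamma):=\sum_i\int c_i\,d\gamma_i,\qquad D(\varphi):=\sum_i\int\varphi_i^{c_i}\,d\mu_i^h .
\]
The linear program of \cite{COO15} minimizes $K$ over feasible $\gamma$. We denote its value by $J_h$ and fix a minimizer $\gamma^*$.

The \emph{regret} of an agent of type $x$ who is assigned the quality $z$ is
\[
r_i(x,z):=c_i(x,z)-\varphi_i(z)-\varphi_i^{c_i}(x)\ge0 .
\]
For feasible $\gamma$ and balanced $\varphi$ we have $K(\gamma)-D(\varphi)=\sum_i\int r_i\,d\gamma_i$. Thus $D(\varphi)\le J_h$, and the duality gap is the total regret of the agents.

We count as one operation an elementary operation on real numbers, an evaluation of some $c_i$, or a uniform random draw. The letter $C$ denotes constants depending only on $d,m,I,\Lambda$.

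\begin{thm}\label{main}
Under {\rm(A1)--(A3)}, the algorithm of Section~\ref{sec:algo} returns feasible plans $\gamma$ and balanced transfers $\varphi$ such that
\[
\E\,[K(\gamma)-D(\varphi)]\le Ch^2 .
\]
Its expected number of operations is at most $CL^8h^{-\max(m,5/2)}$.
\end{thm}

\subsection{Multilevel transfers}

A \emph{$k$-cube} is a closed dyadic cube of $Z$ with side $\ell_k$. For $v\in Z_k$ define the hat function
\[
w^k_v(z):=\prod_{j=1}^d\big(1-|z_j-v_j|/\ell_k\big)_+ .
\]
Then $w^k(z):=(w^k_v(z))_{v\in Z_k}$ is a probability vector, carried by the vertices of any $k$-cube containing $z$. Its mean is $z$ and its variance is at most $d\ell_k^2/4$. We shall use three properties, the last of which follows from Taylor's formula:
\begin{gather}
w^j(z)=\sum_{v\in Z_k}w^k_v(z)\,w^j(v)\quad\text{for }j\le k,\label{refine}\\
\|w^k(z)-w^k(z')\|_1\le C\min(1,|z-z'|/\ell_k),\label{wlip}\\
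\sum_{v\in Z_k}w^k_v(z)\,c_i(x,v)\le c_i(x,z)+\Lambda d\,\ell_k^2/8 .\label{spread}
\end{gather}

Let $R:=2d\Lambda$. Let $\Theta$ be the set of arrays $\theta=(\theta^k_{i,v})$, indexed by $0\le k\le n$, $1\le i\le I$ and $v\in Z_k$, such that
\[
\sum_i\theta^k_{i,v}=0,\qquad \theta^k_{i,v}\ge-R\ell_k^2 .
\]
This set is a product of simplices, one for each pair $(k,v)$. With $\|\cdot\|$ denoting the Euclidean norm, its elements satisfy
\begin{equation}\label{radius}
|\theta^k_{i,v}|\le IR\,\ell_k^2,\qquad \|\theta^k\|^2\le C\ell_k^{4-d}.
\end{equation}
Each $\theta\in\Theta$ defines balanced transfers $\varphi_i^\theta:=\sum_{k,v}\theta^k_{i,v}w^k_v$. We write $D(\theta):=D(\varphi^\theta)$, which is concave in $\theta$, and $G(\theta):=J_h-D(\theta)\ge0$.

\subsection{Market clearing}

For $\gamma\in\Gamma$ set $a^k_{i,v}(\gamma):=\int w^k_v(z)\,d\gamma_i$, and define
\[
\Lag(\gamma,\theta):=\sum_i\int(c_i-\varphi_i^\theta)\,d\gamma_i=K(\gamma)-\langle a(\gamma),\theta\rangle,
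\qquad P(\gamma):=\max_{\theta\in\Theta}\Lag(\gamma,\theta).
\]
Maximizing over each simplex separately gives
\begin{equation}\label{penalty}
P(\gamma)=K(\gamma)+R\sum_{k=0}^n\ell_k^2\sum_{v\in Z_k}\sum_i\big(a^k_{i,v}-\min_ja^k_{j,v}\big).
\end{equation}

\begin{prop}\label{clear}
From any $\gamma\in\Gamma$ one can construct a feasible $\gamma'$ with $K(\gamma')\le P(\gamma)$. In particular $P(\gamma)\ge J_h$. If $\gamma$ has $S$ atoms, the construction takes $C(LS+N)$ operations.
\end{prop}

\begin{proof}
We go through the levels $k=n,\dots,0$. At the start of level $k$, the agents not yet in a team are located on $Z_k$. Initially all agents are located according to $\gamma$. Let $e^k_{i,v}$ be the unmatched mass of population $i$ at $v$. At each $v$ we form teams of quality $v$ with total mass $\min_je^k_{j,v}$, taking the types present in each population proportionally. If $k\ge1$, the agents left at $v$ are distributed over $Z_{k-1}$ with the weights $w^{k-1}(v)$. If $k=0$, they are all sent to the origin. These last agents have the same total mass in every population, so they too form teams. The result $\gamma'$ is feasible.

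We claim that $e^k_{i,v}-e^k_{j,v}=a^k_{i,v}-a^k_{j,v}$. For $k=n$ we have $e^n=a^n$. Forming teams does not change these differences, and \eqref{refine} carries the identity from $k$ to $k-1$. The mass moved at level $k$ is therefore $\sum_{v,i}(a^k_{i,v}-\min_ja^k_{j,v})$. By \eqref{spread}, moving it increases the cost by at most $\Lambda d\ell_k^2/2$ per unit mass if $k\ge1$. If $k=0$ the increase is at most $2\Lambda$. Both are at most $R\ell_k^2$, so \eqref{penalty} gives $K(\gamma')\le P(\gamma)$.

Finally, the mass issued from one atom $(x,z)$ lies, at level $k$, on the vertices of one $k$-cube containing $z$. This gives the operation count.
\end{proof}

It therefore suffices to find $\gamma\in\Gamma$ and $\theta\in\Theta$ for which $P(\gamma)-D(\theta)$ is small.

\section{Localization}\label{sec:loc}

In this section we fix one population and drop the index $i$. All estimates are uniform in the transfer $\varphi$. They concern every type $y\in X$, and $|\cdot|$ applied to a set denotes Lebesgue measure.

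\subsection{Nearly optimal qualities}\label{sec:near}

Let $\varphi:Z_n\to\R$ be arbitrary. By (A1), the function $y\mapsto\frac\Lambda2|y|^2-c(y,z)+\varphi(z)$ is convex on $X$, with gradient
\[
p(y,z):=\Lambda y-\nabla_xc(y,z).
\]
Let $u:\R^m\to\R$ be the supremum of the tangent planes of these functions, over all $y\in X$ and all $z$. Then $u$ is convex and $C$-Lipschitz, it equals $\frac\Lambda2|\cdot|^2-\varphi^c$ on $X$, and
\begin{equation}\label{subgrad}
u(y')\ge u(y)+p(y,z)\cdot(y'-y)-r(y,z)\qquad(y\in X,\ y'\in\R^m).
\end{equation}
With $(e_j)$ the canonical basis of $\R^m$, set
\[
\Delta_\tau u(y):=\sum_{j=1}^m\big(u(y+\tau e_j)+u(y-\tau e_j)-2u(y)\big).
\]
Each term is nonnegative. When the $j$-th term is integrated in $y_j$, it telescopes to two integrals over intervals of length $\tau$, with integrands of size at most $C\tau$. Hence
\begin{equation}\label{second}
\int_X\Delta_\tau u\le C\tau^2\qquad\text{for all }\tau>0 .
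\end{equation}

Now suppose that $r(y,z)=0$ and that $x$ lies in the same cell as $y$. The function $u-u(y)-p(y,z)\cdot(\,\cdot-y)$ is convex and nonnegative. Its values at the points $y\pm mh\,e_j$ add up to $\Delta_{mh}u(y)$, and $x$ lies in the convex hull of these points. Using Taylor's formula for $c(\cdot,z)$ in the first inequality, we get
\begin{equation}\label{neighbor}
0\le r(x,z)\le u(x)-u(y)-p(y,z)\cdot(x-y)\le\Delta_{mh}u(y).
\end{equation}
So an agent who copies the choice of a random type in the same cell has regret $O(h^2)$ on average.

We next estimate the sets $S_t(y):=\{z\in Z_n: r(y,z)\le t\}$. The proof of \eqref{count} uses polarity in the spirit of \cite{AFM12}.

\begin{prop}\label{near}
For all $t,\rho>0$,
\begin{equation}\label{margin}
|\{y\in X:\diam S_t(y)\ge\rho\}|\le Ct/\rho^2 .
\end{equation}
If $t=\kappa\ell_k^2$ with $\kappa\ge1$, then
\begin{equation}\label{count}
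\int_X\#\big(S_t(y)\cap Z_k\big)^2\,dy\le C\kappa^{2m}.
\end{equation}
\end{prop}

\begin{proof}
Let $z,z'\in S_t(y)$ with $|z-z'|\ge\rho$. By (A2), some $e=\pm e_j$ satisfies $(p(y,z)-p(y,z'))\cdot e\ge\rho/(\Lambda\sqrt m)$. Apply \eqref{subgrad} to $z$ at $y+\tau e$ and to $z'$ at $y-\tau e$. This gives $\Delta_\tau u(y)\ge\tau\rho/(\Lambda\sqrt m)-2t$. The right side equals $t$ for $\tau=3\Lambda\sqrt m\,t/\rho$, so \eqref{margin} follows from \eqref{second} and Markov's inequality.

For \eqref{count}, put $U:=u+\frac12|\cdot|^2$ and
\[
M:=\{(y,p)\in X\times\R^m:\ U(y')\ge U(y)+p\cdot(y'-y)-2t\ \text{ for all }y'\in\R^m\}.
\]
This set is closed. Testing with $|y'-y|=1$ shows that $|p|\le C\kappa$ on $M$. Write $M_y$ and $M^p$ for its sections at fixed $y$ and at fixed $p$. The section $M_y$ is convex. By \eqref{subgrad} and $t\ge\ell_k^2$, it contains the ball of radius $\ell_k$ about $p(y,z)+y$ for each $z\in S_t(y)$. For distinct $z\in Z_k$, these centers are at least $\ell_k/\Lambda$ apart by (A2). Therefore
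\begin{equation}\label{pack}
\#(S_t(y)\cap Z_k)\le C\ell_k^{-m}|M_y| .
\end{equation}

By John's theorem \cite{Joh48}, a convex body in $\R^m$ contains an ellipsoid with at least $m^{-m}$ times its volume. So $M_y\supset p_0+2A$, where $A$ is an ellipsoid centered at $0$ and $|A|\ge|M_y|/C$. Take $p\in p_0+A$, $\xi\in A$ and $y'\in M^p$. Both $(y,p+\xi)$ and $(y',p)$ belong to $M$, and adding their defining inequalities gives $\xi\cdot(y'-y)\le4t$. Thus $M^p\subset y+4tA^\circ$, where $A^\circ$ is the polar ellipsoid. The product $|A||A^\circ|$ depends only on $m$, so $|M^p|\le Ct^m/|A|$. Integrating over $p\in p_0+A$ yields
\[
|M_y|^2\le C|A|^2\le Ct^m\int_{M_y}\frac{dp}{|M^p|}.
\]
By Tonelli's theorem, the integral over $y$ of the last integral equals the measure of $\{p:|M^p|>0\}$, which is at most $C\kappa^m$. Together with \eqref{pack}, this proves \eqref{count}.
\end{proof}

\subsection{Computation of $c$-transforms}\label{sec:search}

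Now let $\varphi=\varphi_i^\theta$ with $\theta\in\Theta$. Fix $y\in X$ and put $f:=c(y,\cdot)-\varphi$. One evaluation of $f$ takes $CL$ operations. For a $k$-cube $Q$, let $f(Q)$ be the least value of $f$ at its vertices. Interpolation at level $k$ reproduces the levels $j\le k$ of $\varphi$, by \eqref{refine}. The remaining levels add up to at most $IR\ell_k^2/3$ in absolute value, by \eqref{radius}. With \eqref{spread} and $B:=IR$, we obtain
\begin{equation}\label{vertex}
f(Q)\le\sum_vw^k_v(z)f(v)\le f(z)+B\ell_k^2\qquad(z\in Q).
\end{equation}

The \emph{search at $y$} starts from $\QQ_0:=\{Z\}$. For $k=1,\dots,n$ it examines the children $Q$ of the cubes in $\QQ_{k-1}$ and finds the least value $f_k$ of $f(Q)$ among them. It keeps in $\QQ_k$ those with $f(Q)\le f_k+(B+1)\ell_k^2$. Then:
\begin{itemize}
\item[(a)] every $k$-cube which meets $S_{\ell_k^2}(y)$ belongs to $\QQ_k$;
\item[(b)] every cube of $\QQ_k$ has a vertex in $S_{(2B+1)\ell_k^2}(y)$.
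\end{itemize}
Indeed, (a) follows by induction from \eqref{vertex} and $f_k\ge\min_{Z_n}f$. Applying (a) and \eqref{vertex} to a minimizer gives $f_k\le\min_{Z_n}f+B\ell_k^2$, and (b) follows.

By (a), all minimizers of $f$ on $Z_n$ are vertices of cubes in $\QQ_n$. The search returns the first of them in lexicographic order, denoted $z(y)$. Let $\rho_k(y)$ be the largest distance from $z(y)$ to a point of a cube in $\QQ_k$. The search also returns the \emph{sensitivity}
\[
s(y):=1+\max_{0\le k\le n}\frac{\rho_k(y)^2}{\ell_k^2+h\rho_k(y)} .
\]

\begin{prop}\label{search}
Let $W(y)$ be the number of operations of the search at $y$. Then
\begin{equation}\label{moments}
\int_XW^2\le CL^4,\qquad\int_Xs\le CL^2,\qquad\int_Xs^2\le CL/h .
\end{equation}
Moreover, for every $y\in X$ and $z\in Z_n$,
\begin{equation}\label{growth}
|z-z(y)|^2\le Cs(y)\big(r(y,z)+h|z-z(y)|\big).
\end{equation}
\end{prop}

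\begin{proof}
We have $W\le CL\sum_k\#\QQ_k$, so the first bound follows from (b) and \eqref{count}. By (b) again, $\rho_k\le\diam S_{(2B+1)\ell_k^2}+\sqrt d\,\ell_k$. Hence \eqref{margin} gives $|\{\rho_k^2>\sigma\ell_k^2\}|\le C/\sigma$ for all $\sigma>0$, and so $|\{s>1+\sigma\}|\le CL/\sigma$. Since $s\le1+\sqrt d/h$, integrating in $\sigma$ gives the other two bounds.

Inequality \eqref{growth} is clear if $z=z(y)$ or $r(y,z)>1$. Otherwise $\rho:=|z-z(y)|\ge h$. Let $k\le n$ be the largest level with $r(y,z)\le\ell_k^2$. Then $\ell_k^2\le4r(y,z)+h\rho$, and $\rho\le\rho_k(y)$ by (a). As $\rho^2/(\ell_k^2+h\rho)$ increases with $\rho$, we get $\rho^2\le s(y)(\ell_k^2+h\rho)$, which gives \eqref{growth}.
\end{proof}

\section{Dual algorithm}\label{sec:dual}

\subsection{An efficient algorithm for matching for teams}\label{sec:algo}

Let $\alpha\in(0,1)$ be a small constant, to be fixed in Proposition~\ref{epoch}. Set $q:=\max(d,5/2)$ and
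\[
\lambda_k:=\min\Big(\frac1{h\ell_k},\frac1{\sqrt h\,\ell_k^2}\Big),\qquad
\eta_k:=\frac{\alpha}{L^3\lambda_k},\qquad
T:=\big\lceil L^4h^{-q}/\alpha\big\rceil .
\]
We have $\ell_k^{4-d}\lambda_k\le h^{2-q}$. This comes from the first term of the minimum if $d\ge3$, and from the second if $d\le2$. Consequently
\begin{equation}\label{budget}
\sum_{k=0}^n\frac{\ell_k^{4-d}}{\eta_kT}\le h^2 .
\end{equation}
The algorithm works in \emph{epochs}. An epoch takes $\theta_0\in\Theta$ and returns $\bar\theta\in\Theta$, as follows.

\paragraph{Reference choices.} For each $i$ and $x\in X_i$, draw $y_x$ uniformly in the cell of $x$. Run the search at $y_x$ for the transfer $\varphi_i^{\theta_0}$, and call its outputs $z_i^0(x)$ and $s_i(x)$. Repeat this whole step until, for every $i$,
\begin{equation}\label{accept}
\int s_i\,d\mu_i^h\le C_0L^2,\qquad\int s_i^2\,d\mu_i^h\le C_0L/h .
\end{equation}
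By (A3), \eqref{moments} and Markov's inequality, we can fix $C_0=C_0(d,m,I,\Lambda)$ so that each attempt succeeds with probability at least $1/2$. Put $\omega_i:=1+\sqrt h\,s_i$. Since $\sqrt h\,L^2$ is bounded,
\begin{equation}\label{weights}
1\le\Omega_i:=\int\omega_i\,d\mu_i^h\le C,\qquad\int\omega_i^2\,d\mu_i^h\le CL .
\end{equation}
Finally compute the imbalances of the reference choices,
\[
b_i^k:=\int w^k(z_i^0)\,d\mu_i^h-\frac1I\sum_j\int w^k(z_j^0)\,d\mu_j^h\ \in\R^{Z_k}.
\]

\paragraph{Gradient computation.} At step $t=0,\dots,T-1$, and for each $i$, draw $x_i\in X_i$ with probability $\omega_i(x_i)\mu_i^h(x_i)/\Omega_i$. Draw a new uniform point in the cell of $x_i$, and let $z_i$ be the output of the search at that point for $\varphi_i^{\theta_t}$. For each $k$, draw one entry $(i,v)$ with probability $|b^k_{i,v}|/\|b^k\|_1$. Let $\hat b^k$ be equal to $\operatorname{sign}(b^k_{i,v})\|b^k\|_1$ at that entry and to zero elsewhere, with $\hat b^k=0$ if $b^k=0$. Set
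\[
g^k_{t,i}:=\hat b^k_i+\frac{\Omega_i}{\omega_i(x_i)}\Big(w^k(z_i)-w^k\big(z_i^0(x_i)\big)\Big).
\]

\paragraph{Update of the transfers.} Let $\theta_{t+1}$ be the Euclidean projection of $(\theta_t^k-\eta_kg_t^k)_k$ on $\Theta$. At each level only a bounded number of the simplices are affected. The epoch returns $\bar\theta:=\frac1T\sum_{t<T}\theta_t$.

\paragraph{Reconstruction of the plans.} This step is needed only in the last epoch. Split each atom $x\in X_i$ into $\lceil T\omega_i(x)\mu_i^h(x)\rceil$ pieces of equal mass. Before the epoch's $T$ steps, give each piece an independent uniform time $t\in\{0,\dots,T-1\}$ and an independent uniform point of its cell. At that time, run the search at that point for $\varphi_i^{\theta_t}$, and assign the piece to the quality found. This defines $\tilde\gamma\in\Gamma$ and has no effect on the iterates.

\medskip

The full algorithm starts from $\theta_0=0$ and runs $2n+1$ epochs, each starting from the output of the previous one. It returns $\varphi^{\bar\theta}$ for the last $\bar\theta$, and the plans obtained from $\tilde\gamma$ by Proposition~\ref{clear}.

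\subsection{Convergence}

Fix an epoch, its input $\theta_0$, and reference choices satisfying \eqref{accept}. Expectations are conditional on these data, and constants do not depend on $\alpha$ until it is fixed. The variance at level $k$ is governed by the following linear function of $\gamma\in\Gamma$:
\[
V_k(\gamma):=\sum_i\int\frac{\|w^k(z)-w^k(z_i^0(x))\|_1^2}{\omega_i(x)}\,\gamma_i(dx,dz).
\]
The next estimate takes the place of smoothness of the dual function.

\begin{lem}\label{variance}
For every $\gamma\in\Gamma$ and every $k$,
\[
V_k(\gamma)\le C\lambda_k\big(\Lag(\gamma,\theta_0)-D(\theta_0)+L^2h^2\big).
\]
\end{lem}

\begin{proof}
Drop the index $i$, compute regrets for $\theta_0$, and put $\rho:=|z-z^0(x)|$. Since $r(y_x,z^0(x))=0$ and the mixed derivatives of $c$ are bounded,
\[
r(y_x,z)\le r(x,z)-r(x,z^0(x))+\Lambda|x-y_x|\rho\le r(x,z)+Ch\rho .
\]
Write $r=r(x,z)$ and $s=s(x)$. Then \eqref{growth} gives $\rho^2\le Cs(r+h\rho)$. If $h\rho>r$, this implies $\rho\le Csh$. So in all cases $r+h\rho\le C(r+sh^2)$. Now use \eqref{wlip} and $\omega\ge\max(1,\sqrt h\,s)$:
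\[
\frac{\|w^k(z)-w^k(z^0(x))\|_1^2}{\omega(x)}
\le C\min\Big(\frac\rho{\ell_k},\frac{\rho^2}{\sqrt h\,s\,\ell_k^2}\Big)
\le C\lambda_k(r+h\rho)\le C\lambda_k(r+sh^2).
\]
Integrate against $\gamma_i$ and sum over $i$. The regrets add up to $\Lag(\gamma,\theta_0)-D(\theta_0)$, and \eqref{accept} bounds the other term.
\end{proof}

\begin{prop}\label{epoch}
There is $\alpha>0$, depending only on $d,m,I,\Lambda$, such that
\[
\E\,G(\bar\theta)\le\tfrac12G(\theta_0)+Ch^2,\qquad
\E\,[P(\tilde\gamma)-D(\bar\theta)]\le C\big(G(\theta_0)+h^2\big).
\]
\end{prop}

\begin{proof}
Let $\gamma_t\in\Gamma$ be the plans in which each $x\in X_i$ is distributed like the output of the search for $\varphi_i^{\theta_t}$ at a uniform point of its cell. These plans are used only in the analysis. Put
\[
\bar\gamma:=\frac1T\sum_{t<T}\gamma_t,\qquad F:=\E\,[P(\bar\gamma)-D(\bar\theta)] .
\]
The number $F$ is finite, and $F\ge\E\,G(\bar\theta)$ by Proposition~\ref{clear}. By \eqref{neighbor}, \eqref{second} and (A3) we have $\Lag(\gamma_t,\theta_t)\le D(\theta_t)+Ch^2$. Since $D$ is concave,
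\begin{equation}\label{response}
\frac1T\sum_t\Lag(\gamma_t,\theta_t)\le D(\bar\theta)+Ch^2 .
\end{equation}

\emph{Step 1: the ascent inequality.} Let $\bar g_t$ be the expectation of $g_t$ given the past, and put $\xi_t:=g_t-\bar g_t$. The difference $\bar g_t-a(\gamma_t)$ does not depend on the index $i$, so it is orthogonal to $\Theta$. For every $\theta\in\Theta$, therefore,
\[
\Lag(\gamma_t,\theta)-\Lag(\gamma_t,\theta_t)
=\langle g_t,\theta_t-\theta\rangle-\langle\xi_t,\theta_t\rangle+\langle\xi_t,\theta\rangle .
\]
The projection acts on each level separately and is nonexpansive, so
\[
\langle g_t^k,\theta_t^k-\theta^k\rangle\le
\frac{\|\theta_t^k-\theta^k\|^2-\|\theta_{t+1}^k-\theta^k\|^2}{2\eta_k}+\frac{\eta_k}2\|g_t^k\|^2 .
\]
We also have $\langle\sum_t\xi_t^k,\theta^k\rangle\le\|\theta^k\|^2/(2\eta_k)+\frac{\eta_k}2\|\sum_t\xi_t^k\|^2$. The $\xi_t$ are martingale differences, so $\E\langle\xi_t,\theta_t\rangle=0$ and $\E\|\sum_t\xi_t^k\|^2\le\sum_t\E\|g_t^k\|^2$. Sum over $t$ and $k$, use \eqref{radius}, maximize over $\theta$, and then take expectations. This gives
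\begin{equation}\label{ascent}
\E\Big[P(\bar\gamma)-\frac1T\sum_t\Lag(\gamma_t,\theta_t)\Big]
\le\sum_k\Big(\frac{C\ell_k^{4-d}}{\eta_kT}+\frac{\eta_k}T\sum_t\E\|g_t^k\|^2\Big).
\end{equation}

\emph{Step 2: the variance.} The plans $\gamma_i^*$ have a common second marginal. Hence
\[
\|b^k\|_1\le2\sum_i\int\|w^k(z)-w^k(z_i^0(x))\|_1\,d\gamma_i^*\le C\,V_k(\gamma^*)^{1/2},
\]
by the Cauchy--Schwarz inequality and \eqref{weights}. Since $\|\hat b^k\|=\|b^k\|_1$, the definition of $g_t$ gives
\[
\frac1T\sum_t\E\|g_t^k\|^2\le C\big(V_k(\gamma^*)+\E\,V_k(\bar\gamma)\big).
\]
We apply Lemma~\ref{variance} to both terms. For the first, $\Lag(\gamma^*,\theta_0)-D(\theta_0)=G(\theta_0)$. For the second, $D(\bar\theta)\le J_h$ gives
\[
\Lag(\bar\gamma,\theta_0)-D(\theta_0)\le P(\bar\gamma)-D(\bar\theta)+G(\theta_0).
\]
As $\sum_k\eta_k\lambda_k=\alpha/L^2$, we obtain
\begin{equation}\label{noise}
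\sum_k\eta_k\big(V_k(\gamma^*)+\E\,V_k(\bar\gamma)\big)\le C\alpha\big(F+G(\theta_0)+h^2\big).
\end{equation}
Now \eqref{budget}, \eqref{response}, \eqref{ascent} and \eqref{noise} give $F\le C_1\alpha(F+G(\theta_0))+Ch^2$, with $C_1$ independent of $\alpha$. Fix $\alpha$ with $C_1\alpha\le1/3$. Then $F\le G(\theta_0)/2+Ch^2$, which proves the first assertion.

\emph{Step 3: the sampled plans.} Condition on all the iterates. The pieces of an atom $x$ then choose their qualities independently, with law $\bar\gamma_i(x,\cdot)/\mu_i^h(x)$. Thus $\tilde\gamma$ has mean $\bar\gamma$. Each piece has mass at most $1/(T\omega_i(x))$, so $\|a^k(\tilde\gamma)-a^k(\bar\gamma)\|^2$ has mean at most $V_k(\bar\gamma)/T$. By the definition of $P$ and \eqref{radius},
\[
P(\tilde\gamma)-P(\bar\gamma)\le K(\tilde\gamma)-K(\bar\gamma)
+\sum_k\Big(\frac{C\ell_k^{4-d}}{\eta_kT}+\eta_kT\,\|a^k(\tilde\gamma)-a^k(\bar\gamma)\|^2\Big).
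\]
Take expectations. The second assertion follows from \eqref{budget}, \eqref{noise} and the bound on $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We have $G(0)\le2\Lambda$ and $2^{-2n}=h^2$. By the first assertion of Proposition~\ref{epoch}, the input of the last epoch satisfies $\E\,G\le Ch^2$. The second assertion and Proposition~\ref{clear} then bound the duality gap.

It remains to count operations. By \eqref{moments} and $m\ge d$, the reference choices cost $CL^2h^{-m}$ in expectation. This includes the tables of cumulative probabilities, from which each later draw takes $CL$ operations by bisection. At step $t$, let $\overline W(x)$ be the mean cost of a search for $\varphi_i^{\theta_t}$ over the cell of $x$. By (A3), \eqref{moments} and \eqref{weights}, whatever $\theta_t$ is,
\[
\int\omega_i\overline W\,d\mu_i^h\le\Big(\int\omega_i^2\,d\mu_i^h\Big)^{1/2}\Big(\Lambda\int_XW^2\Big)^{1/2}\le CL^{5/2}.
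\]
So one step costs $CL^{5/2}$ in expectation. The average $\bar\theta$ is accumulated by recording when each coefficient last changed, with one final pass over the $O(N)$ coefficients. An atom has at most $1+T\omega_i(x)\mu_i^h(x)$ pieces, so the same estimates cover the construction of $\tilde\gamma$ and the clearing. The total is at most $CL(L^2h^{-m}+L^{5/2}T)\le CL^8h^{-\max(m,5/2)}$.
\end{proof}

\section{Approximation and optimality}\label{sec:cont}

We return to problem \eqref{teams} on $X\times Z$. We assume (A1), (A2), and that each $\mu_i$ has a density bounded by $\Lambda$. Throughout, $0<\varepsilon<1/2$.

\subsection{The continuous problem}

Let $\mu_i^h$ put the $\mu_i$-mass of each cell at the $\mu_i$-centroid of that cell. Then (A3) holds. The construction of $u$ in Section~\ref{sec:near}, together with \eqref{second} and \eqref{neighbor}, remains valid for any $\varphi\in C(Z)$, with minima taken over $Z$.

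On each cell, $\mu_i-\mu_i^h$ vanishes on affine functions. By \eqref{neighbor}, for every $y$ in the cell, $u$ is within $\Delta_{mh}u(y)$ of an affine function there. Average over $y$, sum over the cells and use \eqref{second}. The quadratic part of $\varphi^{c_i}=\frac\Lambda2|\cdot|^2-u$ also contributes $O(h^2)$, so
\begin{equation}\label{quadrature}
\Big|\int\varphi^{c_i}\,d(\mu_i-\mu_i^h)\Big|\le Ch^2\qquad\text{for all }\varphi\in C(Z).
\end{equation}
Moreover, \eqref{refine} and \eqref{spread} show that for $\theta\in\Theta$,
\begin{equation}\label{gridmin}
\min_Z\,\big(c_i(x,\cdot)-\varphi_i^\theta\big)\ge\min_{Z_n}\,\big(c_i(x,\cdot)-\varphi_i^\theta\big)-Ch^2 .
\end{equation}

\begin{thm}\label{cont}
Given the masses and centroids of dyadic cells, one can compute a finitely supported $\nu$ and balanced transfers $\varphi\in C(Z)^I$ with $\E\,[J(\nu)-\DD(\varphi)]\le\varepsilon$. The expected number of operations is at most
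\[
C\varepsilon^{-\max(m/2,\,5/4)}\log^8(1/\varepsilon).
\]
\end{thm}

\begin{proof}
Apply Theorem~\ref{main}, and let $\nu$ be the common second marginal of the plans. By \eqref{MK} and \eqref{quadrature}, $J(\nu)\le K(\gamma)+Ch^2$. By \eqref{quadrature} and \eqref{gridmin}, $\DD(\varphi)\ge D(\varphi)-Ch^2$. It suffices to take $h$ of order $\sqrt\varepsilon$.
\end{proof}

If only the transfers are wanted, the dimension of the types can be removed from the exponent.

\begin{prop}\label{samples}
Given only independent samples from the $\mu_i$, one can compute balanced transfers with $\E\,[\min J-\DD(\varphi)]\le\varepsilon$ in $C\varepsilon^{-\max(d/2,\,2)}\log^4(1/\varepsilon)$ expected operations.
\end{prop}

\begin{proof}
Replace $\mu_i^h$ by $\mu_i$ in the definitions of $\Gamma$ and $D$. Run the update from $\theta_0=0$ with $\eta_k=h^2/L$ and $T=\lceil L^2h^{-\max(d,4)}\rceil$. Use $g^k_{t,i}=w^k(z_i)$, where $z_i$ is the output of the search at a new sample from $\mu_i$. Let $\gamma_{t,i}$ be the conditional law of the pair formed by this sample and $z_i$. Then $\Lag(\gamma_t,\theta_t)=D(\theta_t)$ and $\|g_t^k\|^2\le I$, so \eqref{ascent} gives $\E\,[P(\bar\gamma)-D(\bar\theta)]\le Ch^2$. The construction in Proposition~\ref{clear} does not require discrete types, hence $P(\bar\gamma)\ge\min J$. We conclude by \eqref{gridmin}, with $h$ of order $\sqrt\varepsilon$. By \eqref{moments}, each step costs $CL^2$ in expectation.
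\end{proof}

\subsection{A lower bound}

\begin{prop}\label{lower}
Let $I=2$ and $m\ge d$, let $\mu_1=\mu_2$ be Lebesgue measure on $X$, and let $\Lambda$ be large enough in terms of $d$. Consider a randomized algorithm that accesses the costs through their values and derivatives at points of its choice. Suppose that it returns balanced transfers with $\E\,[\min J-\DD(\varphi)]\le\varepsilon$ for all costs satisfying {\rm(A1)} and {\rm(A2)}. If $\varepsilon$ is small, then for some such costs it makes at least $\varepsilon^{-d/2}/C$ evaluations in expectation.
\end{prop}

\begin{proof}
Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$. Divide $Z$ into cubes $Q_j=v_j+[0,\delta]^d$, where $1/\delta$ is an integer, and put $\beta_j(z):=\delta^2\beta((z-v_j)/\delta)$. Let $\beta_\sigma:=\sum_j\sigma_j\beta_j$, with independent uniform signs $\sigma_j$. Writing $x'$ for the first $d$ coordinates of $x$, take
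\[
c_1=|x'-z|^2+\beta_\sigma(z),\qquad c_2=|x'-z|^2-\beta_\sigma(z).
\]
These costs satisfy (A1) and (A2) uniformly in $\delta$ and $\sigma$, and $\min J=0$. Define
\[
H_j(\chi):=\int_{Q_j}\Big(\max_{z\in Q_j}\{\chi(z)-|x'-z|^2\}+\max_{z\in Q_j}\{-\chi(z)-|x'-z|^2\}\Big)\,dx' .
\]
The functional $H_j$ is nonnegative, even and convex. Balanced transfers satisfy $-\DD(\varphi)\ge\sum_jH_j(\varphi_1-\sigma_j\beta_j)$. By scaling, $H_j(\beta_j)=c_0\delta^{d+2}$. Here $c_0>0$, because the integrand is positive wherever $\nabla\beta_j\ne0$. Evenness and convexity give
\[
\tfrac12H_j(\varphi_1-\beta_j)+\tfrac12H_j(\varphi_1+\beta_j)\ge c_0\delta^{d+2}.
\]
If no evaluation has $z$ in the interior of $Q_j$, then changing $\sigma_j$ does not change the run. Let $\bar n$ be the expected number of evaluations, averaged over $\sigma$. It follows that $\varepsilon\ge c_0\delta^{d+2}(\delta^{-d}-\bar n)$. Taking $1/\delta=\lfloor\sqrt{c_0/(2\varepsilon)}\rfloor$ gives $\bar n\ge\delta^{-d}/2$.
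\end{proof}

Thus, up to logarithms, Theorem~\ref{cont} is optimal for $m=d\ge3$, and Proposition~\ref{samples} is optimal for $m\ge d\ge4$. In the plane we have only shown that the best exponent of $1/\varepsilon$ lies between $1$ and $5/4$. The costs $|x-z|^p$ with $p\ne2$ violate (A1) or (A2) on the diagonal and are not covered. We have not optimized the logarithms or the dependence on $I$, and we report no numerical experiments.

\end{document}
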